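# Optimal Instruments under Imperfect Covariate Adjustment: A Minimax Theory for Linear IV Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine-learned instrument is valid only if the covariates are adequately removed from either the outcome or the instrument. We find the optimal instrument when neither adjustment is exact. The setting is a linear IV model with a constant effect, one bounded treatment, bounded instrument features, independent units and fixed covariates. The researcher restricts each adjustment error by a linear subspace and $K$ convex quadratic inequalities. This covers many controls, ridge and kernel bounds, Lipschitz conditions in any metric, and error bounds for black-box learners. One convex program turns the restrictions into a single technical instrument, whose confidence set is valid in finite samples for any first stage. At given first-stage covariances, no estimator or confidence set improves on its worst-case precision by more than a factor of order $\log K$. With many controls and uniformly consistent learners that are slower than $N^{-1/4}\sqrt{\log N}$, we obtain the exact efficiency bound: the sample size lost is the overlap between the two spaces of controls. A second convex program determines, again up to $\log K$, how short a valid confidence set can be when the learners happen to be right. This length can be polynomially smaller than the worst-case length.

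## 1 Introduction

Most instrumental variable (IV) designs are credible only after adjusting for covariates. Machine learning can strengthen the first stage of such a design, but it makes the adjustment harder to trust. Chen, Chen and Lewis (2020) point out the danger: a flexible first stage may draw its strength from nonlinear functions of the covariates and not from the instrument. They keep the first stage linear in the covariates. When the linear outcome equation is correct, they show that a consistent learner then gives efficient estimates, with no condition on its rate.

This restriction does not remove the danger when the instrument depends on the covariates. Let $X$ be standard normal, let $W$ be $X$ plus independent normal noise, and let the treatment be $X^2$ plus independent noise. Then $W$ is irrelevant given $X$, yet $W^2$ is a strong instrument after linear adjustment for $X$. Any omitted $X^2$ term in the outcome is reported as a treatment effect.

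Two kinds of knowledge protect against this error. The researcher may know how the covariates move the outcome, or how they move the instrument, which we call knowledge of the design. The bias of an IV estimator is a product of the errors in these two adjustments. Optimal instruments are understood when either error can be removed, or when their product is negligible. Often the researcher has only partial knowledge of each. We ask how precisely the effect can then be estimated, and with which instrument.

We answer this for all restrictions given by linear subspaces and convex quadratic inequalities, in a model with fixed covariates, a constant effect, and bounded treatment and instrument features. The two sets of restrictions need not be related to each other. There are three results.

1. **The optimal instrument.** The instrument of each unit should be a linear combination of the instrument features of all units, with weights that solve a convex program. At given first-stage covariances, the value of the program is the minimax error over all estimators, and the minimax length over all confidence sets, up to the logarithm of the number of inequalities (Theorems 1 and 2). These are finite-sample statements.

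2. **Exact constants.** When the learners are uniformly consistent and root-$N$ precision is possible, the logarithm affects only the scale of the restrictions (Theorem 3). For many controls and slow learners this gives an exact bound (Corollary 4). With one feature and a homogeneous first stage, the effective sample size is $N-\operatorname{tr}(P_mP_g)$, where $P_m$ and $P_g$ project on the controls for the design and for the outcome.

3. **Adaptation.** A second program gives, up to the same logarithm, the shortest expected length of a valid confidence set when the learners are exactly right (Theorem 5). In a matched-pairs example this length is $O(N^{-1/2})$, while the worst-case length is at least of order $N^{-1/4}/\log N$.

The lower bounds rest on one observation. A treatment effect changes the distribution of the data in the same way as a correlation between the two adjustment errors. The dual of the convex program finds the correlation that best hides the effect.

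**Related Literature.** Optimal instruments are due to Chamberlain (1987, 1992). Angrist and Frandsen (2022) document the hazards of learned first stages, and Blandhol et al. (2022) those of linear covariate adjustment. Borusyak and Hull (2023) recenter instruments using a known design. Chernozhukov et al. (2018) and Yu (2026) use rate conditions that make the product of errors negligible. Cattaneo, Jansson and Newey (2018) study inference with many controls.

The model for our results is the minimax theory of linear estimators over convex classes (Donoho, 1994; Armstrong and Kolesár, 2018; Armstrong, Kolesár and Kwon, 2020). That theory holds all regressors fixed, so it does not use knowledge of the design, whose value was stressed by Robins and Ritov (1997). Minimax results that use both kinds of knowledge concern particular classes: Hölder balls (Robins et al., 2008, 2009), error balls around black-box learners (Balakrishnan, Kennedy and Wasserman, 2023), hybrids of these (Bonvini et al., 2024), and learners with separate approximation and estimation errors (Gu et al., 2026; Gu, 2026). We know of no earlier result for general pairs of restrictions.

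Several ingredients are borrowed. The off-diagonal terms of our estimator resemble second-order influence functions (Robins et al., 2008); see Escanciano and Terschuur (2026) on the cost of second-order orthogonality. Our least favorable densities are in the spirit of Robins et al. (2009). Donoho and Nussbaum (1990) find minimax quadratic estimators of quadratic functionals. Drawing a Gaussian prior from the dual of a semidefinite program, at a logarithmic cost, follows Nemirovski, Roos and Terlaky (1999) and Juditsky and Nemirovski (2018).

## 2 Main theoretical results

The observations $(Y_i,D_i,W_i)$, $i=1,\dots,N$, are an outcome, a scalar treatment and an instrument. They are independent, and $N\ge2$. We condition on the covariates and on an independent training sample.

The training sample is used in two ways. Its predictions of the outcome and the treatment from the covariates have been subtracted from $Y_i$ and $D_i$. It also supplies centered and scaled instrument features $Z_i=z_i(W_i)\in\mathbb R^q$, for example $W_i$ together with a learned first stage. The model is

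$$
Y_i=\tau D_i+g_i+U_i,\qquad E[U_i\mid W_i]=0,\qquad E[Z_i]=m_i. \tag{1}
$$

Thus $g\in\mathbb R^N$ is the error in the outcome adjustment and $m\in\mathbb R^{Nq}$ is the error in the design adjustment. We stack the features into $Z\in\mathbb R^{Nq}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

The first assumption describes the fitted first stage, which need not be correct. The second describes what the researcher knows.

**Assumption 1 (Fitted first stage).** There is $b\ge1$ with $|Z_i|\le b$ for all $i$. For each $i$ there is a fitted law $P_i^0$ of $(W_i,D_i)$ under which $|D_i|\le1$ and

$$
E^0Z_i=0,\quad E^0Z_iZ_i^\top=I_q,\quad E^0[D_i\mid W_i]=\pi_i^\top Z_i,\quad \operatorname{Var}^0(D_i\mid W_i)\ge1/b .
$$

The $\pi_i$ are not all zero.

**Assumption 2 (Restrictions).** For subspaces $\mathcal L_m,\mathcal L_g$ and positive semidefinite matrices $Q_k,G_k$, the errors lie in

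$$
\mathcal M=\{m\in\mathcal L_m: m^\top Q_km\le1,\ k\le K\},\qquad
\mathcal G=\{g\in\mathcal L_g: g^\top G_kg\le1,\ k\le K\}.
$$

The inequalities include $|m_i|\le r$ and $|g_i|\le r$ for all $i$ and some $r\in(0,1]$. In particular $K\ge N$.

A bound on a learner's mean squared error, on a ridge norm or on a kernel norm is one inequality. A Lipschitz condition in any metric on the covariates is fewer than $N^2$ inequalities. Linear controls and fixed effects are subspaces.

Fix $v\in[1+br,\,1+b^2]$. Let $\mathcal P$ be the set of laws satisfying (1) with

$$
m\in\mathcal M,\quad g\in\mathcal G,\quad|\tau|\le1,\quad|D_i|\le1,\quad E[U_i^2\mid W_i]\le1,\quad\operatorname{Var}(Z_i)\preceq vI .
$$

The choice $v=1+b^2$ imposes nothing. The true first stage is unrestricted in $\mathcal P$, and we require validity on all of it. Precision depends on the first stage, so we measure it on

$$
\mathcal P(\epsilon)=\bigl\{P\in\mathcal P:\ |\operatorname{Cov}(Z_i,D_i)-\pi_i|\le\epsilon\text{ for all }i,\ \ E[D]\in\mathcal G+[-\epsilon,\epsilon]^N\bigr\}.
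$$

Constants $c,C>0$ depend only on $b$ unless stated otherwise. Note that $q\le b^2$ and $|\pi_i|\le1$. The length of a set is its Lebesgue measure.

### 2.1 The optimal instrument

For an $Nq\times N$ matrix $A$ with blocks $A_{ij}\in\mathbb R^q$, consider the technical instrument

$$
\Upsilon=A^\top Z,\qquad\text{that is,}\qquad \Upsilon_j=\sum_iA_{ij}^\top Z_i .
$$

Let $\Pi$ be the block diagonal matrix with blocks $\pi_i$. The usual learned instrument is $A=\Pi$.

Let $\mathcal K$ be the set of positive semidefinite matrices

$$
\Sigma=\begin{pmatrix}\Sigma_{mm}&\Sigma_{mg}\\ \Sigma_{mg}^\top&\Sigma_{gg}\end{pmatrix}
$$

with range in $\mathcal L_m\times\mathcal L_g$ such that $\langle Q_k,\Sigma_{mm}\rangle\le1$ and $\langle G_k,\Sigma_{gg}\rangle\le1$ for all $k$. This set is compact, convex and invariant to the sign of $\Sigma_{mg}$. It contains $xx^\top$ for every $x\in\mathcal M\times\mathcal G$. Define

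$$
R_A^2=\|A\|^2+\max_{\mathcal K}\operatorname{tr}(A^\top\Sigma_{mm}A)+\max_{\mathcal K}\operatorname{tr}(A\Sigma_{gg}A^\top)+\Bigl(\max_{\mathcal K}\langle A,\Sigma_{mg}\rangle\Bigr)^2. \tag{2}
$$

The first three terms bound variance and the last bounds squared bias. The **optimal instrument** uses the matrix that solves the convex program

$$
R=\min\{R_A:\ \langle A,\Pi\rangle=1\}. \tag{3}
$$

Let $R(\lambda)$ be the value when $\mathcal M$ and $\mathcal G$ are multiplied by $\lambda\in(0,1]$, so that $\mathcal K$ becomes $\lambda^2\mathcal K$. From (2) and $1\le\|A\|\,\|\Pi\|$,

$$
\lambda^2R\le R(\lambda)\le R,\qquad R(\lambda)^2\ge1/N. \tag{4}
$$

Given $A$, let $J=\Upsilon^\top D$. Let $\hat\tau$ be the IV estimator $\Upsilon^\top Y/J$ truncated to $[-1,1]$, with $\hat\tau=0$ if $J=0$. The confidence set is of Anderson–Rubin type:

$$
\mathrm{CI}=\bigl\{t\in[-1,1]:\ |\Upsilon^\top(Y-tD)|\le R_A\sqrt{v/\alpha}\bigr\}.
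$$

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\langle A,\Pi\rangle=1$.*

*(a) On $\mathcal P$, $E[(\Upsilon^\top(Y-\tau D))^2]\le vR_A^2$, and $\mathrm{CI}$ covers $\tau$ with probability at least $1-\alpha$.*

*(b) On $\mathcal P(\epsilon)$, $E(J-1)^2\le CR_A^2(1+N\epsilon^2)$.*

*(c) On $\mathcal P(0)$, $E(\hat\tau-\tau)^2\le CR_A^2$, and $\mathrm{CI}$ has expected length at most $CR_A/\sqrt\alpha$.*

*Proof.* (a) Let $S=\Upsilon^\top(Y-\tau D)=Z^\top A(g+U)$. Given all the instruments, the $U_j$ are independent and centered. Hence

$$
ES^2\le E(Z^\top Ag)^2+E|A^\top Z|^2\le(m^\top Ag)^2+v|Ag|^2+|A^\top m|^2+v\|A\|^2\le vR_A^2 .
$$

Coverage follows from Markov's inequality.

(b) Write $\bar D=E[D]=d_1+d_2$ with $d_1\in\mathcal G$ and $|d_2|\le\epsilon\sqrt N$. By Lemma 6,

$$
EJ=m^\top A\bar D+\sum_iA_{ii}^\top\operatorname{Cov}(Z_i,D_i),\qquad\operatorname{Var}J\le C\bigl(\|A\|^2+|A^\top m|^2+|A\bar D|^2\bigr).
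$$

The sum is within $\epsilon\sqrt N\|A\|$ of one. Both $|m^\top A\bar D|$ and $|A\bar D|$ are at most $R_A(1+\epsilon\sqrt N)$.

(c) If $J\ge1/2$, then $|\hat\tau-\tau|\le2|S|$ and the length is at most $4R_A\sqrt{v/\alpha}$. Otherwise both are at most 2. By (b), this event has probability at most $C\min(R_A,R_A^2)$. ∎

Our main result is the converse. It covers every procedure, however it uses the data.

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is $c_0\in(0,1/2]$, depending only on $b$, such that with $\lambda=c_0/\sqrt{\log K}$,*

$$
\inf_{\tilde\tau}\sup_{\mathcal P(0)}E(\tilde\tau-\tau)^2\ge c\min\{R(\lambda)^2,1\}.
$$

*Every confidence set with coverage at least $3/4$ on $\mathcal P(0)$ has worst-case expected length at least $c\min\{R(\lambda),1\}$ on $\mathcal P(0)$.*

By (4) and Theorem 1, the minimax root mean squared error lies between $c\min(R,1)/\log K$ and $C\min(R,1)$. Requiring validity for all first stages, including irrelevant ones, costs at most the same factor in length. From now on $\lambda=c_0/\sqrt{\log K}$.

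The proof constructs densities $p_i(\,\cdot\,;m_i,g_i,\tau)$ inside the model that satisfy

$$
\partial_\tau p_i=\pi_i^\top\partial_{m_i}\partial_{g_i}p_i. \tag{5}
$$

If $(m,g)$ is drawn from a Gaussian prior, a change in $\operatorname{Cov}(m,g)$ acts on the law of the data through the same mixed derivatives. So an effect $\tau$ looks like a covariance $\tau\Pi$ between the errors. The first-order condition of (3) splits $\Pi$ into a covariance that the restrictions allow and a remainder that is hard to detect.

*Proof of Theorem 2.* Apply Lemma 8 to family I with $\bar\Delta=\epsilon_0$. Outside an event of probability $\eta/N^2$, the mixtures $\bar P_\tau$ average over laws in $\mathcal P(0)$. Projecting an estimator onto $[-\Delta,\Delta]$ can only reduce its loss, which is then at most one. By Lemma 8(iii), its worst-case risk is therefore at least $c\min\{R(\lambda)^2,1\}-\eta/N^2$. By (4), the second term is at most half the first if $\eta$ is small.

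For $|t|\le c\min\{R(\lambda),1\}$, Lemma 8(ii) shows that $\bar P_t$ and $\bar P_0$ are within $1/8$ in total variation. Take $\eta\le1/16$. Under $\bar P_0$, with probability at least $3/4-1/8-2\eta\ge1/2$, the set contains $t$ and the law drawn belongs to $\mathcal P(0)$. Integrating over $t$, as in Pratt (1961), bounds the expected length from below. ∎

### 2.2 Exact constants and many controls

Now let $N\to\infty$ with $b$ fixed. All other objects may change with $N$. We use the truncated risk

$$
\operatorname{Risk}_M(\tilde\tau)=\sup_{\mathcal P(\epsilon)}E\min\{(\tilde\tau-\tau)^2,M/N\}.
$$

**Assumption 3 (Consistent learners).** $r\to0$, $v\to1$ and $2r\le\epsilon\to0$. No rates are imposed.

**Theorem 3.** *Let Assumptions 1–3 hold and suppose $NR^2=O(1)$. The estimator based on the optimal instrument satisfies $\limsup_N\operatorname{Risk}_M(\hat\tau)/R^2\le1$ for every $M$. Moreover,*

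$$
\lim_{M\to\infty}\liminf_{N\to\infty}\ \inf_{\tilde\tau}\ \operatorname{Risk}_M(\tilde\tau)/R(\lambda)^2\ge1 .
$$

*Proof.* By Theorem 1(b), $J\to1$ in probability, uniformly on $\mathcal P(\epsilon)$. For $\gamma\in(0,1)$, Theorem 1(a) bounds the risk by $vR^2/(1-\gamma)^2+(M/N)\sup P(J<1-\gamma)$. Since $R^2\ge1/N$, the first claim follows.

For the second, fix $\sigma\in[1/2,1)$ and apply Lemma 8 to family II with $\bar\Delta=\frac12\sqrt{M/N}$. For large $N$ the laws drawn belong to $\mathcal P(\epsilon)$, outside an event of probability $\eta/N^2$. After projection onto $[-\Delta,\Delta]$, the squared error of an estimator is at most its original truncated loss, and at most $M/N$. Hence

$$
\operatorname{Risk}_M(\tilde\tau)\ge\Bigl[\Bigl(\frac{\sigma^{-2}+o(1)}{R(\lambda)}+o(\sqrt N)\Bigr)^2+\frac{40N}M\Bigr]^{-1}-\frac{\eta M}{N^3}.
$$

Here $1\le NR(\lambda)^2=O(1)$. Let $N\to\infty$, then $M\to\infty$, then $\sigma\to1$. ∎

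The two bounds agree whenever a logarithmic rescaling of the restrictions does not matter. The leading case is that of many controls. Let $P_m$ and $P_g$ be the orthogonal projections on $\mathcal L_m$ and $\mathcal L_g$, whose dimensions are arbitrary. Define

$$
A^\star=\Pi-P_m\Pi P_g,\qquad \Upsilon^\star=\Pi^\top Z-P_g\Pi^\top P_mZ,\qquad \mathcal I=\|\Pi\|^2-\|P_m\Pi P_g\|^2. \tag{6}
$$

**Corollary 4.** *Let Assumptions 1–3 hold, with no inequalities other than $|m_i|\le r$ and $|g_i|\le r$. Suppose $\liminf\mathcal I/N>0$.*

*(a) The moment $\Upsilon^{\star\top}(Y-\tau D)$ has mean exactly zero. The estimator based on $\Upsilon^\star$ has $\limsup_N\mathcal I\cdot\operatorname{Risk}_M\le1$ for every $M$.*

*(b) If $Nr^4/\log^2N\to\infty$, then $\lim_M\liminf_N\inf_{\tilde\tau}\mathcal I\cdot\operatorname{Risk}_M(\tilde\tau)\ge1$.*

*(c) Take any sequence of laws in $\mathcal P(\epsilon)$ with $E[U_i^2\mid W_i]$ uniformly bounded away from zero and $E[U_i^4\mid W_i]$ uniformly bounded. The usual heteroskedasticity-robust $t$-statistic of the untruncated IV estimator based on $\Upsilon^\star$ converges to $\mathcal N(0,1)$.*

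The proof is in the appendix. A condition like that in (b) is needed. If $Nr^4\to0$, then $A=\Pi/\|\Pi\|^2$ has negligible bias and attains the classical variance $1/\|\Pi\|^2$. The bound thus moves from $1/\|\Pi\|^2$ to $1/\mathcal I$ as the learners' error crosses $N^{-1/4}$, up to logarithms. It then stays at $1/\mathcal I$ however slowly they converge. Table 1 shows how (6) contains the two familiar adjustments.

**Table 1.** The efficient instrument with slow learners.

| Knowledge | Instrument | Information |
|---|---|---|
| Outcome only ($P_m=I$) | Partial out: $(I-P_g)\Pi^\top Z$ | $\lVert\Pi(I-P_g)\rVert^2$ |
| Design only ($P_g=I$) | Recenter: $\Pi^\top(I-P_m)Z$ | $\lVert(I-P_m)\Pi\rVert^2$ |
| Both | $\Pi^\top Z-P_g\Pi^\top P_mZ$ | $\lVert\Pi\rVert^2-\lVert P_m\Pi P_g\rVert^2$ |

## 3 Discussion

**Computation.** Each maximum in (2) is a semidefinite program that is strictly feasible on $\mathcal L_m\times\mathcal L_g$. By duality, the last one equals the least value of $\sum_k(y_k+y_k')$ over $y,y'\ge0$ such that

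$$
m^\top Ag\le\sum_ky_k\,m^\top Q_km+\sum_ky_k'\,g^\top G_kg\quad\text{on }\mathcal L_m\times\mathcal L_g .
$$

This is a linear matrix inequality in $(A,y,y')$. The other two maxima are handled likewise, using Schur complements. So (3) is a semidefinite program of size polynomial in $N$ and $K$. It does not use the estimation sample's outcomes, treatments or instruments.

**Can the data vouch for the learners?** The set in Theorem 1 always allows for the worst-case bias, even if the learners are perfect. For linear functionals over symmetric convex classes, little can be gained by doing otherwise (Low, 1997; Armstrong and Kolesár, 2018). The situation here is different. Errors that hide an effect may have to be correlated across units, and the data can reveal such correlation. Liu, Mukherjee and Robins (2020) use quadratic statistics to detect bias. We determine how far such statistics can shorten a valid confidence set.

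For a symmetric matrix $\Sigma$ partitioned as above, let $\Sigma^\circ$ be the result of setting to zero the $q\times q$ diagonal blocks of $\Sigma_{mm}$ and the diagonal of $\Sigma_{gg}$. Define

$$
\tilde\Pi=\begin{pmatrix}0&\Pi\\ \Pi^\top&0\end{pmatrix},\qquad
R_*=\max\Bigl\{\Delta\in[0,1]:\ \min_{\Sigma\in\mathcal K}\|(\Sigma-\Delta\tilde\Pi)^\circ\|\le1\Bigr\}. \tag{7}
$$

Let $\mathcal P_*$ be the laws in $\mathcal P(0)$ at which the adjustments are exact: $m=0$, $g=0$ and $E[D]=0$.

**Theorem 5.** *Let Assumptions 1 and 2 hold and let $\alpha\le1/4$.*

*(a) Some confidence set has coverage at least $1-\alpha$ on $\mathcal P$ and expected length at most $CR_*/\alpha$ at every law in $\mathcal P_*$.*

*(b) Every confidence set with coverage at least $3/4$ on $\mathcal P(0)$ has expected length at least $cR_*/\log K$ at some law in $\mathcal P_*$.*

The proof is in the appendix. The set in (a) adds two terms to the IV moment, one quadratic in the features and one quadratic in the residuals. They act as built-in specification tests. Intersecting this set with that of Theorem 1, each at level $\alpha/2$, gives both length guarantees at once.

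**Limits of the results.** We do not know whether the factor $\log K$ is necessary. The lower bounds condition on the covariates, so they do not apply to procedures that are valid only on average over a smooth covariate distribution. The exact constants refer to a common bound on $E[U_i^2\mid W_i]$, and exclude gains from a known pattern of heteroskedasticity in $W_i$. Sparsity and $\ell_1$ restrictions are not usefully covered, since they need exponentially many inequalities or are not convex. In related problems, quadratic estimators are known to be suboptimal for such classes (Cai and Low, 2005).

## 4 Examples

In both examples $q=1$ and $\pi_i=\pi_0>0$ is fixed.

**Crossed fixed effects.** Units come in groups of four, arranged in two rows and two columns. The design error is constant within each row of a group, and the outcome error is constant within each column. Both subspaces have dimension $N/2$, and $P_mP_g$ is the projection on group means. Under the conditions of Corollary 4, the efficient information is $\mathcal I=\frac34N\pi_0^2$. Partialling out the column effects gives $\frac12N\pi_0^2$, as does recentering within rows. Doing both gives $\frac14N\pi_0^2$. Residualizing on both sets of controls thus triples the attainable variance.

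**Matched pairs.** Units come in pairs $(i,i')$. Let $r=1$ and $h=N^{-1/4}$, and impose

$$
|g_i-g_{i'}|\le h,\qquad|m_i+m_{i'}|\le h .
$$

Members of a pair have similar baselines. The pair's total exposure to the instrument is nearly known, but its division between the members is not.

Let $P$ project on pair means. The matrix with blocks

$$
\Sigma_{mm}=(I-P)+\tfrac{h^2}2P,\qquad\Sigma_{gg}=P+\tfrac{h^2}2(I-P),\qquad\Sigma_{mg}=\tfrac h{\sqrt2}I
$$

belongs to $\mathcal K$. Since $\langle A,\Pi\rangle=1$ means $\operatorname{tr}A=1/\pi_0$, we get $R\ge h/(\sqrt2\pi_0)$. By Theorem 2, every valid confidence set has worst-case length at least $cN^{-1/4}/\log N$.

Now let $(\Delta,\Sigma)$ be feasible in (7). The restriction on $g$ gives

$$
(\Sigma_{gg})_{ii}+(\Sigma_{gg})_{i'i'}\le h^2+2|(\Sigma_{gg})_{ii'}| .
$$

Summing over pairs yields $\operatorname{tr}\Sigma_{gg}\le Nh^2/2+\sqrt N=\frac32\sqrt N$. The same bound holds for $\operatorname{tr}\Sigma_{mm}$, and hence for $\operatorname{tr}\Sigma_{mg}$. So $\Delta\pi_0N\le\operatorname{tr}\Sigma_{mg}+\sqrt N\le\frac52\sqrt N$. By Theorem 5, one valid confidence set has expected length $O(N^{-1/2})$ when the learners are right, without being told that they are.

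## 5 Conclusion

With covariates, the value of a learned instrument depends on what is known about the design and about the outcome. In the bounded linear model studied here, with subspace and quadratic restrictions, one convex program converts that knowledge into an instrument. No procedure improves on this instrument by more than a logarithmic factor in the worst case. With many controls and slow but consistent learners, the efficient instrument has a closed form. It discards only the first-stage variation about which both kinds of knowledge are silent.

## Appendix A. Technical lemmas and proofs

**Lemma 6.** *Let $(Z_i,F_i)$ be independent across $i$, with $|Z_i|\le b$ and $\operatorname{Var}F_i\le9$. Let $\xi=(Z,F)$ have mean $x$. Let $H=H^\circ$ be symmetric, and let $H_i\in\mathbb R^q$ be its block linking $Z_i$ and $F_i$. Then*

$$
E\,\xi^\top H\xi=x^\top Hx+2\sum_iH_i^\top\operatorname{Cov}(Z_i,F_i),\qquad\operatorname{Var}(\xi^\top H\xi)\le C(\|H\|^2+|Hx|^2).
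$$

*Proof.* With $e=\xi-x$, the form equals $x^\top Hx+2x^\top He+e^\top He$. The linear term has variance at most $C|Hx|^2$. The terms of $e^\top He$ that involve one unit are $2H_i^\top(Z_i-EZ_i)(F_i-EF_i)$. They are independent, with variances at most $C|H_i|^2$. The terms that involve two units are centered and uncorrelated across unordered pairs, with total variance at most $C\|H\|^2$. ∎

### A.1 Two least favorable families

Fix $\sigma\in[1/2,1)$. Under the reference law of unit $i$, $(W_i,D_i)\sim P_i^0$, and independently $Y_i=\pm\sigma$ with equal probabilities. Dropping the index $i$, put

$$
\mu=\pi^\top Z,\qquad T=Y/\sigma^2,\qquad s=Z\Bigl(1-\frac{\mu\,(D-\mu)}{\operatorname{Var}^0(D\mid W)}\Bigr).
$$

Then $|\mu|\le1$, $|s|\le3b^2$, $E^0[s\mid W]=Z$ and $E^0[Ds\mid W]=0$. Define densities relative to the reference law:

$$
\begin{aligned}
\text{family I }(\sigma=\tfrac12):&\quad p=(1+m^\top s)(1+gT)+\tau\,\pi^\top s\,T,\\
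\text{family II}:&\quad p=(1+m^\top Z)\bigl(1+(g+\tau\mu)T\bigr).
\end{aligned}
$$

Both integrate to one. Choose $\epsilon_0\le1/4$, depending only on $b$, such that $1/2\le p\le2$ whenever $|m|,|g|,|\tau|\le2\epsilon_0$.

**Lemma 7.** *Let $(m,g)\in\epsilon_0(\mathcal M\times\mathcal G)$ and $|\tau|\le\epsilon_0$. The product law from family I belongs to $\mathcal P(0)$, with parameters $(m,g,\tau)$. If also $|\tau|\le1-\sigma$, the product law from family II belongs to $\mathcal P(2r)$, with the same parameters.*

*Proof.* In both families $W$ has density $1+m^\top Z$. So $EZ=m$ and $\operatorname{Var}Z\preceq(1+br)I$.

In family I,

$$
E[D\mid W]=\frac{\mu}{1+m^\top Z},\qquad E[Y\mid W]=g+\frac{\tau\mu}{1+m^\top Z}.
$$

So (1) holds, $ED=0$ and $E[ZD]=\pi$.

In family II, $E[D\mid W]=\mu$ and $E[Y\mid W]=g+\tau\mu$, so (1) holds again. Here $ED=\pi^\top m$ and $\operatorname{Cov}(Z,D)-\pi=E^0[\mu ZZ^\top]m-m\,\pi^\top m$. Both have norm at most $2r$.

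In both cases $E[U^2\mid W]=\operatorname{Var}(Y-\tau D\mid W)\le(\sigma+|\tau|)^2\le1$. ∎

To use Gaussian priors, we extend the families to all $(m,g)$. Let $\rho=\epsilon_0r$. On $\mathbb R^q$ or $\mathbb R$, let $\psi$ be the projection on the ball of radius $3\rho/2$, convolved with a fixed smooth symmetric density rescaled to the ball of radius $\rho/2$. Then $\psi$ is smooth and 1-Lipschitz, and equals the identity on the ball of radius $\rho$. It is bounded by $2\rho$, with second derivatives bounded by $C/\rho$. Put $\tilde p_i=p_i(\,\cdot\,;\psi(m_i),\psi(g_i),\tau)$ and

$$
\zeta_i=(\zeta_i^m,\zeta_i^g,\zeta_i^{mg})=\frac{(\partial_{m_i}\tilde p_i,\ \partial_{g_i}\tilde p_i,\ \partial_{m_i}\partial_{g_i}\tilde p_i)}{\tilde p_i},\qquad
\delta_i=\frac{\partial_\tau\tilde p_i}{\tilde p_i}-\pi_i^\top\zeta_i^{mg}.
$$

Given $(m,g,\tau)$, these variables are centered, bounded by $C$ and independent across units. For $|\tau|\le\bar\Delta\le\epsilon_0$ we have $E\zeta_i\zeta_i^\top\preceq\kappa I$, where $\kappa\ge1$ and

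$$
\kappa=C\quad\text{(family I)},\qquad\kappa=\sigma^{-2}+C(r+\bar\Delta)\quad\text{(family II)}.
$$

For the second value, note that in family II the density is within $C(r+\bar\Delta)$ of one. Before multiplication by the derivatives of $\psi$, which are contractions, $\zeta_i$ is within the same distance of $(Z,T,ZT)$. Under the reference law this vector has second moment $\operatorname{diag}(I,\sigma^{-2},\sigma^{-2}I)$.

When $|m_i|,|g_i|\le\rho$, family I has $\delta_i=0$, which is (5). Family II then has $\delta_i=(m_i^\top Z_i)\mu_iT_i/p_i$, so $|\delta_i|\le Cr$.

### A.2 The least favorable mixture

We use three facts about a centered Gaussian vector $x$. Let $F$ be smooth with bounded derivatives.

* If the covariance $\Sigma_u$ is affine in $u$, then $\frac d{du}EF(x)=\frac12\langle\frac{d}{du}\Sigma_u,E\nabla^2F(x)\rangle$ (Price, 1958).
* $E[xF(x)]=\operatorname{Var}(x)\,E\nabla F(x)$.
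* If $Q\succeq0$ and $E\,x^\top Qx\le a$, then $P(x^\top Qx>y)\le\sqrt2\,e^{-y/(4a)}$. Indeed, diagonalization and Jensen's inequality give $E\exp(x^\top Qx/(4a))\le E\exp(\chi_1^2/4)=\sqrt2$.

Suppose $(m,g)$ is centered Gaussian with covariance in $5\lambda^2\mathcal K$. The third fact gives

$$
P\bigl((m,g)\notin\epsilon_0(\mathcal M\times\mathcal G)\bigr)\le2\sqrt2\,K^{1-\epsilon_0^2/(20c_0^2)}\le\eta/N^2. \tag{8}
$$

Any constant $\eta>0$ can be obtained by taking $c_0$ small. The constants $\epsilon_0$ and $C$ do not depend on $c_0$, and we take $\eta$ small relative to them. It follows that the $L^2$ norm of $\sum_i\delta_i$ is at most

$$
\omega=1\quad\text{(family I)},\qquad\omega=Cr\sqrt N+1\quad\text{(family II)}.
$$

**Lemma 8.** *Fix either family and $\bar\Delta\in(0,\epsilon_0]$. There is $\Delta$ with $\min\{4R(\lambda),\bar\Delta\}\le\Delta\le\bar\Delta$, and for each $|\tau|\le\Delta$ a Gaussian prior on $(m,g)$, such that the mixtures $\bar P_\tau$ of $\prod_i\tilde p_i$ have the following properties.*

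*(i) Each prior satisfies (8).*

*(ii) The total variation distance between $\bar P_\tau$ and $\bar P_0$ is at most $|\tau|(\kappa/R(\lambda)+\omega)$.*

*(iii) Under some prior for $\tau$ on $[-\Delta,\Delta]$, every estimator has Bayes mean squared error at least $[(\kappa/R(\lambda)+\omega)^2+10/\bar\Delta^2]^{-1}$.*

*Proof.* In this proof, write $R$ for $R(\lambda)$ and let $A$ solve (3) for $\lambda^2\mathcal K$.

*Step 1: the first-order condition.* Each maximum in (2) is taken over a compact convex set, of a function that is linear in $\Sigma$ and convex and differentiable in $A$. Its subdifferential is therefore the set of gradients at the maximizers. So there are maximizers $\Sigma^1,\Sigma^2,\Sigma^3\in\lambda^2\mathcal K$ of the three problems such that, with $\beta=\langle A,\Sigma^3_{mg}\rangle\in[0,R]$,

$$
R^2\,\Pi=A+\Sigma^1_{mm}A+A\Sigma^2_{gg}+\beta\,\Sigma^3_{mg}. \tag{9}
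$$

The Lagrange multiplier is $R^2$, as one sees by taking the inner product with $A$.

*Step 2: the prior.* Let $\Delta=\min\{4R^2/\beta,\bar\Delta\}$, with $\Delta=\bar\Delta$ if $\beta=0$. For $|\tau|\le\Delta$ put $u=\tau\beta/R^2\in[-4,4]$. Let $m=m^1+m^3$ and $g=g^2+g^3$, where independently

$$
m^1\sim\mathcal N(0,\Sigma^1_{mm}),\qquad g^2\sim\mathcal N(0,\Sigma^2_{gg}),\qquad
\binom{m^3}{g^3}\sim\mathcal N\left(0,\begin{pmatrix}4\Sigma^3_{mm}&-u\Sigma^3_{mg}\\-u\Sigma^{3\top}_{mg}&4\Sigma^3_{gg}\end{pmatrix}\right).
$$

The last matrix is a convex combination of $4\Sigma^3$ and the same matrix with its off-diagonal blocks negated. So the covariance of $(m,g)$ lies in $5\lambda^2\mathcal K$, which gives (i).

*Step 3: the derivative.* Let $\phi$ be a bounded statistic, and let $F(m,g,\tau)$ be its mean under $\prod_i\tilde p_i$. This function is smooth with bounded derivatives. The $(i,j)$ block of $\nabla^2_{mg}F$ is the conditional mean of $\phi\,\zeta_i^m\zeta_j^g$ if $i\ne j$, and of $\phi\,\zeta_i^{mg}$ if $i=j$. Therefore

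$$
\partial_\tau F=\langle\Pi,\nabla^2_{mg}F\rangle+E\Bigl[\phi\sum_i\delta_i\Bigm|m,g\Bigr].
$$

Let $f(\tau)$ be the mean of $\phi$ under $\bar P_\tau$. The first Gaussian fact and (9) give

$$
f'(\tau)=R^{-2}E\bigl\langle A+\Sigma^1_{mm}A+A\Sigma^2_{gg},\ \nabla^2_{mg}F\bigr\rangle+E\Bigl[\phi\sum_i\delta_i\Bigr].
$$

The second fact, applied to $m^1$ and to $g^2$, gives

$$
E\langle\Sigma^1_{mm}A,\nabla^2_{mg}F\rangle=E[m^{1\top}A\nabla_gF],\qquad E\langle A\Sigma^2_{gg},\nabla^2_{mg}F\rangle=E[\nabla_mF^\top Ag^2].
$$

Hence $f'(\tau)=E[\phi\,\Lambda]$, where $\Lambda=R^{-2}\Lambda_0+\sum_i\delta_i$ has mean zero and

$$
\Lambda_0=\sum_{i\ne j}\zeta_i^{m\top}A_{ij}\zeta_j^g+\sum_i\Bigl(A_{ii}^\top\zeta_i^{mg}+(A^\top m^1)_i\,\zeta_i^g+(Ag^2)_i^\top\zeta_i^m\Bigr).
$$

*Step 4: its size.* Condition on the Gaussian variables. The terms of $\Lambda_0$ belonging to distinct unordered pairs and to distinct single units are all orthogonal. A pair term $\zeta_i^\top B\zeta_j$ has second moment at most $\kappa^2\|B\|^2$. A single term $a^\top\zeta_i$ has second moment at most $\kappa|a|^2$. Averaging over the prior,

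$$
E\Lambda_0^2\le\kappa^2\bigl(\|A\|^2+\operatorname{tr}(A^\top\Sigma^1_{mm}A)+\operatorname{tr}(A\Sigma^2_{gg}A^\top)\bigr)=\kappa^2(R^2-\beta^2).
$$

So $(E\Lambda^2)^{1/2}\le\kappa\sqrt{R^2-\beta^2}/R^2+\omega$. Taking $\phi$ to be an indicator gives (ii).

*Step 5: the Bayes risk.* We use the van Trees argument (Gill and Levit, 1995). Let $w(\tau)\propto(1-\tau^2/\Delta^2)^2$ be a density on $[-\Delta,\Delta]$. Its Fisher information is $10/\Delta^2$. We may assume that the estimator $\phi$ takes values in $[-\Delta,\Delta]$. Integration by parts gives

$$
\int E\bigl[(\phi-\tau)(\Lambda+w'/w)\bigr]\,w\,d\tau=\int\bigl(f'w+(f-\tau)w'\bigr)\,d\tau=1 .
$$

By Cauchy–Schwarz, the reciprocal of the Bayes risk is at most

$$
\Bigl(\frac{\kappa\sqrt{R^2-\beta^2}}{R^2}+\omega\Bigr)^2+\frac{10}{\Delta^2}
\le\Bigl(\frac{\kappa\sqrt{R^2-\beta^2}}{R^2}+\omega\Bigr)^2+\frac{\beta^2}{R^4}+\frac{10}{\bar\Delta^2}
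\le\Bigl(\frac\kappa R+\omega\Bigr)^2+\frac{10}{\bar\Delta^2}.\qquad∎
$$

### A.3 Proof of Corollary 4

(a) The map $A\mapsto P_mAP_g$ is an orthogonal projection. So $P_mA^\star P_g=0$ and $\langle A^\star,\Pi\rangle=\|A^\star\|^2=\mathcal I$. The moment has mean $m^\top A^\star g=0$. Every $\Sigma\in\mathcal K$ has $\Sigma_{mg}=P_m\Sigma_{mg}P_g$, so the bias term in (2) vanishes. The operator norm of $A^\star$ is at most 2, and $\operatorname{tr}\Sigma_{mm}$ and $\operatorname{tr}\Sigma_{gg}$ are at most $Nr^2$. For $A=A^\star/\mathcal I$ we get

$$
R_A^2\le(\mathcal I+8Nr^2)/\mathcal I^2=(1+o(1))/\mathcal I .
$$

The first part of the proof of Theorem 3 applies to this $A$.

(b) Let $a=(\lambda r)^2/q$. The matrix with blocks $\Sigma_{mm}=aP_m$, $\Sigma_{mg}=aP_m\Pi P_g$ and $\Sigma_{gg}=aP_g$ lies in $\lambda^2\mathcal K$, because $\Pi$ has operator norm at most one. For any $A$ with $\langle A,\Pi\rangle=1$,

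$$
1=\langle A,A^\star\rangle+a^{-1}\langle A,\Sigma_{mg}\rangle\le(\mathcal I+a^{-2})^{1/2}\bigl(\|A\|^2+\langle A,\Sigma_{mg}\rangle^2\bigr)^{1/2}.
$$

Thus $R(\lambda)^2\ge1/(\mathcal I+a^{-2})$. Here $K=N$, so $a^{-2}=O(r^{-4}\log^2N)=o(N)$. By (a), $NR^2=O(1)$, and Theorem 3 gives the claim.

(c) Write $\Upsilon=\Upsilon^\star=A^{\star\top}m+A^{\star\top}(Z-m)$. The first vector has norm at most $2r\sqrt N$. The coordinates of the second have bounded fourth moments. So $\max_j|\Upsilon_j|=o_p(\sqrt N)$ and $|\Upsilon|^2=O_p(N)$. By Theorem 1(b), $\Upsilon^\top D/\mathcal I\to1$ in probability. Since $|\Upsilon|^2\ge(\Upsilon^\top D)^2/N$, the quantity

$$
V=\sum_j\Upsilon_j^2\,E[U_j^2\mid W_j]
$$

is of exact order $N$ in probability. Lyapunov's theorem, conditional on the instruments, gives $\Upsilon^\top U/\sqrt V\Rightarrow\mathcal N(0,1)$. The term $\Upsilon^\top g=(Z-m)^\top A^\star g$ is centered, with variance at most $4vNr^2=o(N)$.

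The conditional variance of $\sum_j\Upsilon_j^2U_j^2$ is $O(\sum_j\Upsilon_j^4)=o_p(N^2)$, so this sum equals $V+o_p(N)$. The IV residuals differ from the $U_j$ by $o_p(1)$, uniformly in $j$. Replacing $U_j$ by the residuals therefore changes the sum by $o_p(N)$. Slutsky's theorem completes the proof. ∎

### A.4 Proof of Theorem 5

(a) Let $L>1$ be a constant chosen below, and let $\Delta=LR_*$. If $\Delta>1$, report $[-1,1]$, which has length at most $2LR_*$. Suppose instead that $\Delta\le1$.

The minimum in (7) is a continuous convex function of $\Delta$ that vanishes at zero. It equals one at $R_*<1$, so it is at least $L$ at $LR_*$. Thus for each $\Sigma\in\mathcal K$, the matrix $B=(\Delta\tilde\Pi-\Sigma)^\circ$ has $\|B\|\ge L$. Also $\Sigma=\Delta\tilde\Pi-B+(\Sigma-\Sigma^\circ)$ has operator norm at most $\|B\|+2$. For symmetric $H=H^\circ$, define

$$
\Psi(H,\Sigma)=\langle H,\Sigma-\Delta\tilde\Pi\rangle+\operatorname{tr}\bigl(H(I+\Sigma)H\bigr).
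$$

At $H=B/(8\|B\|)$ we get $\Psi\le-\|B\|/8+\|B\|/16\le-L/16$. The function $\Psi$ is convex and coercive in $H$ and affine in $\Sigma$, and $\mathcal K$ is compact and convex. By the minimax theorem, a single $H$ satisfies $\Psi(H,\Sigma)\le-L/16$ for all $\Sigma\in\mathcal K$. With $\nu=\Delta\langle H,\tilde\Pi\rangle$, this implies

$$
x^\top Hx+\|H\|^2+|Hx|^2\le\nu-L/16\qquad\text{for all }x\in\mathcal M\times\mathcal G. \tag{10}
$$

Let $\xi_\pm(t)=(Z,\pm(Y-tD))$. Report the set of $t\in[-1,1]$ such that $\xi_\pm(t)^\top H\xi_\pm(t)<\nu$ for both signs.

*Coverage.* At $t=\tau$, the vector $\xi_\pm$ has mean $x=(m,\pm g)\in\mathcal M\times\mathcal G$, and $\operatorname{Cov}(Z_i,U_i)=0$. Put $y=\|H\|^2+|Hx|^2$. By Lemma 6, (10) and Chebyshev's inequality, each sign rejects with probability at most $Cy/(y+L/16)^2\le4C/L$. Take $L=\max(2,8C/\alpha)$.

*Length.* Taking $x=0$ in (10) gives $\|H\|^2\le\nu$ and $\nu\ge1/16$. Consider a law in $\mathcal P_*$ and a value $t$ with $d=|t-\tau|\ge2\Delta$. The vectors $\xi_\pm(t)$ are centered. By Lemma 6, for one sign the statistic has mean $d\nu/\Delta$ and variance at most $C\nu$. So $t$ is retained with probability at most $C\Delta^2/d^2$. Integrating over $t$ gives expected length at most $C\Delta\le CR_*/\alpha$.

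(b) Put $\Delta=\lambda^2R_*$. Scaling the solution of (7) gives $\Sigma\in\lambda^2\mathcal K$ with $\|(\Sigma-\Delta\tilde\Pi)^\circ\|\le1$. For $u\in[0,\epsilon_0]$, let $\bar P_u$ be the mixture of the extended family I with $\tau=u\Delta$ and $(m,-g)\sim\mathcal N(0,u\Sigma)$. These priors satisfy (8). The law $\bar P_0$ is the reference law, which belongs to $\mathcal P_*$.

Let $B=\Delta\Pi-\Sigma_{mg}$. As in Step 3 of Lemma 8, the mean of a bounded statistic $\phi$ has derivative $E[\phi\Lambda]$ in $u$, where now

$$
\Lambda=\sum_{i\ne j}\Bigl(\tfrac12\zeta_i^{m\top}(\Sigma_{mm})_{ij}\zeta_j^m+\tfrac12(\Sigma_{gg})_{ij}\zeta_i^g\zeta_j^g+\zeta_i^{m\top}B_{ij}\zeta_j^g\Bigr)+\sum_iB_{ii}^\top\zeta_i^{mg}+\sum_i\delta_i',
$$

$$
\delta_i'=\Delta\delta_i+\frac{\langle(\Sigma_{mm})_{ii},\partial^2_{m_i}\tilde p_i\rangle+(\Sigma_{gg})_{ii}\,\partial^2_{g_i}\tilde p_i}{2\tilde p_i}.
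$$

The argument of Step 4 bounds the $L^2$ norm of the first two sums by $C\|(\Sigma-\Delta\tilde\Pi)^\circ\|\le C$.

The $\delta_i'$ are conditionally independent and centered. They are bounded by $C$, because the diagonal blocks of $\Sigma$ have trace at most $r^2$ and the second derivatives of $\psi$ are at most $C/\rho$. They vanish when $|m_i|,|g_i|\le\rho$, because $p_i$ satisfies (5) and is affine in each of $m_i$ and $g_i$. By (8), their sum has $L^2$ norm at most one.

So $\bar P_u$ is within $Cu$ of $\bar P_0$ in total variation. For $u\le c$, the confidence set then contains $u\Delta$ with $\bar P_0$-probability at least $3/4-\eta-1/8\ge1/2$. Integrating over $u$ shows that its expected length under $\bar P_0$ is at least $c\Delta=c\lambda^2R_*$. ∎
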